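# Condensation in the adaptive TAP approach: A spurious transition for the Sherrington–Kirkpatrick model in a random field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive TAP method accepts a solution when its susceptibility matrix is positive definite. We ask whether the accepted solution of lowest free energy is correct when the model is not glassy. For the Sherrington–Kirkpatrick model in a centred Gaussian field we compute, at all temperatures, the limiting optimum over susceptibility matrices without a macroscopic eigenvalue. At inverse temperature $1+\tau$, with $\tau>0$ small and field strength $h$ of order $\tau^{5/4}$, we prove that this is the unrestricted optimum and that the answer is no. At $h\approx0.680\,\tau^{5/4}$, strictly inside the replica symmetric phase, the optimum jumps to a spurious solution. Its susceptibility matrix stays positive but condenses on a vanishing fraction of its modes.

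---

Mean field methods replace the sums over hidden variables in a probabilistic model by nonlinear equations and an approximate free energy. The equations may have several solutions, and a user who cannot compute exact averages must choose among them. The usual rule is to discard the inconsistent ones and keep the survivor of lowest free energy.

The adaptive TAP method of Opper and Winther [1], one of the roots of expectation propagation [2], comes with such a consistency test. It computes the Onsager correction of Thouless, Anderson and Palmer [3] from a susceptibility matrix $\chi$, which is required to be positive definite. A replica calculation in [1] relates this test to the de Almeida–Thouless (AT) condition [4], and negative eigenvalues are proposed there as a symptom of glassiness. Later work studies the accuracy of a given solution or its reduction to conventional TAP [5]. Rigorous TAP variational principles use other functionals: they impose Plefka's condition [6] as a constraint [7], or replace the Onsager term by a formula of Parisi type [8]. The adaptive functional is defined for all magnetizations, and its optimum does not seem to have been determined even for the Sherrington–Kirkpatrick (SK) model.

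In this letter we ask whether the positive definite solution of lowest free energy is the right one when the model is *not* glassy. We treat the SK model in a centred Gaussian field. We first find the optimum at all temperatures under the clustering hypothesis of [1], that $\chi$ has no eigenvalue of order $N$. We then remove this restriction in a window near the critical point, where the answer turns out to be negative. The mechanism is a Bose–Einstein condensation of $\chi$. At zero magnetization it is known from spherical and infinite-component spin glasses [9]. Here it lets the approximation enter the region forbidden by Plefka's condition and undercut the true free energy.

We consider spins $S_i=\pm1$ with $Z=\sum_S\exp(\frac12S^TJS+\theta^TS)$. The adaptive TAP equations are

$$m_i=\tanh\Big(\sum_jJ_{ij}m_j+\theta_i-V_im_i\Big),\qquad \chi_{ii}=1-m_i^2,\qquad \chi=(\Lambda-J)^{-1},\tag{1}$$

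with $\Lambda=\mathrm{diag}\{V_i+1/\chi_{ii}\}$. We call a solution *admissible* if $\chi$ is positive definite. Let a bar denote an average over sites and $H(m)$ the entropy of a spin with mean $m$. For $m\in(-1,1)^N$ and positive definite $\chi$ with diagonal $v_i=1-m_i^2$, set

$$F(m,\chi)=\frac{m^TJm}{2N}+\overline{\theta m+H(m)}+\Omega(\chi),\qquad \Omega(\chi)=\frac1{2N}\Big[\mathrm{Tr}\,J\chi+\ln\det\chi-\sum_i\ln\chi_{ii}\Big].\tag{2}$$

For fixed $m$ there is a unique maximizing $\chi$, and it has the form $(\Lambda-J)^{-1}$. The derivative of $N\max_\chi F$ in $m_i$ is $(Jm)_i+\theta_i-V_im_i-\mathrm{artanh}\,m_i$. Admissible solutions are therefore the stationary points of $F$, and there $-NF$ is the free energy of [1].

Since $\chi_{ii}(\chi^{-1})_{ii}\ge1$, we have $V_i\ge J_{ii}$. So the derivative points inwards when $|m_i|$ is near $1$, and $f_N=\max F$ is attained. Thus *admissible solutions exist for all couplings and fields*, and $f_N$ is the estimate of $N^{-1}\ln Z$ given by the one of lowest free energy. We also fix a sequence $K_N\to\infty$ with $K_N=o(N)$, and write $f_N^{\rm cl}$ for the supremum of $F$ under the clustering restriction $\|\chi\|\le K_N$.

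From now on the $J_{ij}$, $i\le j$, and the $\theta_i$ are independent centred Gaussians with variances $\beta^2(1+\delta_{ij})/N$ and $h^2>0$. The diagonal of $J$ only shifts $\ln Z$ and $NF$ by a common constant. Limits $N\to\infty$ are in probability, and "whp" means with probability tending to one. Given $q$, the letter $x$ denotes a centred Gaussian variable of variance $h^2+\beta^2q$. The function

$$f_0(q)=E\ln2\cosh x+\tfrac{\beta^2}4(1-q)^2\tag{3}$$

takes its minimum $f_{\rm RS}$ at the unique solution $q_{\rm RS}$ of $q=E\tanh^2x$. By a theorem of Chen [10], $N^{-1}\ln Z\to f_{\rm RS}$ if the AT condition $\beta^2E\cosh^{-4}x\le1$ holds at $q_{\rm RS}$. Otherwise the limit is smaller.

We begin with the Onsager term $\Omega$. For $\Delta\ge0$ let $g\ge0$ solve $g+\Delta g^2=v$, and define

$$\ell(\Delta v)=\max_{u^2<v}\Big[\sqrt\Delta\,u+\tfrac12\ln\Big(1-\frac{u^2}v\Big)\Big]=\Delta g+\tfrac12\ln\frac gv.\tag{4}$$

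Its derivative in $\Delta$ is $g/2$, so $\ell$ is concave. For a vector $v$ we put $\Delta=\beta^2c$ and

$$\omega(v)=\min_{c\ge0}\Big[\overline{\ell(\beta^2cv)}+\tfrac{\beta^2}4(\bar v-c)^2\Big].\tag{5}$$

The bracket has derivative $\frac12\beta^2c\,(1-\beta^2\overline{g^2})$. Hence the minimizer $c(v)$ is the least $c$ with $\beta^2\overline{g^2}\le1$. It vanishes exactly under Plefka's condition $\beta^2\overline{v^2}\le1$, and then $\omega$ is the conventional Onsager term. At $c=c(v)$ we have $\bar g=\bar v-c$ and

$$\omega(v)=\tfrac12\overline{\ln(g/v)}+\tfrac{\beta^2}4\bar g^2+\tfrac12\overline{\Lambda(v-g)},\qquad\Lambda_i=1/g_i+\beta^2\bar g.\tag{6}$$

The same definitions apply to a random variable $v\in[0,1]$, and $\omega$ is Lipschitz in $L^1$.

Let $T_\alpha(\chi)$ be $1/N$ times the sum of the $\lceil\alpha N\rceil$ largest eigenvalues of $\chi$. *For all $\epsilon,\alpha\in(0,1)$ there is $\eta>0$ such that whp, simultaneously for all $v\in(0,1]^N$:*

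- (i) *every $\chi$ with diagonal $v$ and $\|\chi\|\le\eta N$ has $\Omega(\chi)\le\omega(v)+\epsilon$;*
- (ii) *if also $T_\alpha(\chi)\le c(v)-\alpha$, then $\Omega(\chi)\le\omega(v)+\epsilon-\alpha^3/128$;*
- (iii) *some $\chi$ with diagonal $v$ and $\|\chi\|\le K_N$ has $\Omega(\chi)\ge\omega(v)-\epsilon$.*

To prove this, first take a deterministic $v$ with entries in a grid $\{\gamma,2\gamma,\dots,1\}$. Passing to subsequences, we may assume that their frequencies converge. Choose $c$ slightly above $c(v)$, so that $\rho=1-\beta^2\overline{g^2}>0$, and let $G=(\Lambda-J)^{-1}$ with $\Lambda$ as in (6). The deformed semicircle law, with absence of outliers [11], states that for $\rho>0$ the matrix $G$ is whp positive with bounded norm, and that $G_{ii}=g_i+o(1)$ uniformly in $i$. Differentiating and integrating with respect to a constant shift of $\Lambda$ gives

$$(G^2)_{ii}=g_i^2/\rho+o(1),\qquad N^{-1}\ln\det G=\overline{\ln g}-\tfrac{\beta^2}2\bar g^2+o(1).$$

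Substituting $J=\Lambda-G^{-1}$ in (2), we find for every $\chi$ with diagonal $v$

$$\Omega(\chi)=\omega_c-D(\chi)+o(1),\qquad D(\chi)=\frac1{2N}\big[\mathrm{Tr}\,G^{-1}\chi-N-\ln\det G^{-1}\chi\big]\ge0.\tag{7}$$

Here $\omega_c$ is the right hand side of (6), which tends to $\omega(v)$ as $c\downarrow c(v)$. This gives (i).

The matrix $\chi=G+\beta^2c\rho\,G^2$ is bounded and has diagonal $v+o(1)$. It satisfies $D\le\beta^2c\rho$, and $c\rho\to0$ as $c\downarrow c(v)$. Rescaling its rows and columns gives (iii).

For (ii) we assume only $T_\alpha(\chi)\le c(v)-3\alpha/4$. Work in the eigenbasis of $G$ and discard its $\lceil\alpha N\rceil$ largest eigenvalues. Since $\mathrm{Tr}\,G\le N(\bar v-c(v)+o(1))\le2N$, the remaining indices satisfy $G_k\le2/\alpha$ and $\sum_k(\chi_{kk}-G_k)\ge\alpha N/2$. Now apply Hadamard's determinant inequality, and then $z-1-\ln z\ge\mu(z-1)-\mu^2$ with $z=\chi_{kk}/G_k$ and $\mu=\alpha^2G_k/16\le\frac12$. The result is $2D\ge\alpha^3/32-\alpha^3/64$.

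These bounds hold for all grid vectors at once. For $\|\chi\|\le2\eta N$ the variance of $\Omega(\chi)$ is at most $\beta^2\eta/N$. By Gaussian concentration [12], each of the three suprema deviates from its median by $\epsilon$ with probability at most $2\exp(-N\epsilon^2/2\beta^2\eta)$. For small $\eta$ this beats the number $\gamma^{-N}$ of grid vectors.

Finally, round a general $v$ up to a grid vector $v'$, with $\gamma\le\alpha/4$ small. Then $c(v')\ge c(v)$. Adding $\mathrm{diag}(v'-v)$ to $\chi$ does not decrease $\ln\det\chi-\sum_i\ln\chi_{ii}$, and it changes the energy and $T_\alpha$ by at most $\gamma\|J\|$ and $\gamma$. This extends (i) and (ii). Rescaling a matrix with diagonal $v'$ to diagonal $v$ changes $\Omega$ by at most $\|J\|\sqrt\gamma$, which extends (iii).

We turn to the optimization over $m$, which is governed by the single site problem

$$\phi(x;\kappa,\Delta)=\max_{|m|\le1}\Big[xm+H(m)+\ell\big(\Delta(1-m^2)\big)-\tfrac\kappa2m^2\Big].$$

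By convexity in $x$, the maximizer $m(x)$ is unique for almost every $x$. For $\kappa>-1$ it is smooth, with

$$x=\mathrm{artanh}\,m+\Big(\kappa+\frac\Delta{1+\Delta g}\Big)m,\qquad\frac1{m'}=\frac1g+\kappa+\zeta,\qquad\zeta=\frac{2\Delta^2m^2}{(1+\Delta g)^2(1+2\Delta g)}.\tag{8}$$

For $0<q<1$ we define

$$U(q)=\min_{\kappa\in\mathbb R,\ c\ge0}\Psi(q,\kappa,c),\qquad\Psi=E\phi(x;\kappa,\beta^2c)+\tfrac\kappa2q+\tfrac{\beta^2}4(1-q-c)^2.\tag{9}$$

The derivative of $\ell(\Delta v)-\Delta v/2$ in $\Delta^2$ is $-g^2/4$, which is increasing. It follows that $\Psi$ is strictly convex in the variables $(\kappa+\Delta,\Delta^2)$, with partial derivatives $\frac12(q-Em^2)$ and $\frac14(\beta^{-2}-Eg^2)$. The second is positive for $c\ge1$, and $\Psi\to\infty$ as $|\kappa|\to\infty$. So the minimizer is unique, continuous in $q$, and characterized by

$$Em^2=q,\qquad\beta^2Eg^2\le1\ \text{ with equality if }c>0.\tag{10}$$

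In particular $c=c(1-m^2)$ and $Eg=1-q-c$. Comparing with (5), we obtain

$$U(q)=\max_{Em^2=q}\Big\{E[xm+H(m)]+\omega(1-m^2)\Big\},\tag{11}$$

where $m$ is any random variable with values in $[-1,1]$. This extends $U$ continuously to $q=0$.

If $\kappa\ge0$ then $|m|\le|\tanh x|$, so the minimizer has $\kappa<0$ for $q>q_{\rm RS}$. If $\kappa\le0$ then $Em^2$ is bounded below because $h>0$, so $\kappa>0$ for small $q$. Hence $\kappa(q)$ has a first zero $q_1\le q_{\rm RS}$. We can now state our first main result.

> *For all $\beta>0$ and $h>0$,*
> $$f_N^{\rm cl}\to f^*\equiv\max_{0\le q\le q_1}U(q).\tag{12}$$
> *Moreover $f^*\ge f_{\rm RS}$, with strict inequality whenever the AT condition fails.*

In the glassy phase the adaptive optimum is thus further from the truth than the replica symmetric formula.

The upper bound uses a Gaussian comparison, as was done for the conventional TAP functional in [13]. We will need it for vector spins. Let $\sigma_i=(m_i,u_i)$ lie in the unit ball of $\mathbb R^{1+d}$, and let $A<\infty$ be an upper semicontinuous function of the law of $\sigma$. Then whp, for all configurations,

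$$\frac1{2N}\sum_{ij}J_{ij}\,\sigma_i\cdot\sigma_j+\overline{\theta m}+A(\sigma)\le\sup\Big\{E[\beta\,\xi\cdot\sigma+\theta m]+A(\sigma)\Big\}+\epsilon.\tag{13}$$

The supremum runs over random vectors $\sigma$ coupled to $\theta$ and to an independent standard Gaussian vector $z$, with $Q=E\sigma\sigma^T$ and $\xi=Q^{1/2}z$.

Indeed, take two configurations with empirical matrices $Q,Q'$ and $R=\overline{\sigma\sigma'^T}$. The increment variance of $\beta\sum_iz_i\cdot Q^{1/2}\sigma_i$ exceeds that of $\frac12\sum J_{ij}\sigma_i\cdot\sigma_j$ by

$$N\beta^2\Big(\|R-Q^{1/2}Q'^{1/2}\|_F^2+\tfrac12\|Q-Q'\|_F^2\Big)\ge0.$$

By the Sudakov–Fernique inequality [12], the first process has the larger expected supremum after adding any common mean. Concentration, the law of large numbers and compactness of the empirical laws give (13).

With $d=0$, Eqs. (11) and (13) give the bound $U(q)$ for $\overline{m^2}=q$. To control $q>q_1$, let $c_1$ be the minimizing $c$ at $q_1$ and put $p_1=q_1+c_1$. By (8),

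$$\frac d{dt}\Psi(q_1+t,0,c_1-t)=\tfrac{\beta^2}2E(m'-g)<0\qquad(0\le t<c_1).\tag{14}$$

Hence $U\le U(q_1)$ on $[q_1,p_1]$, and $U(q_1)\ge f_0(p_1)\ge f_{\rm RS}$. The first of these last two inequalities is strict if $c_1>0$. If $c_1=0$, then (10) says that $q_1=q_{\rm RS}$ and that the AT condition holds. This proves the statements about $f_{\rm RS}$.

For $q\ge p_1$ we use $\omega\le\frac{\beta^2}4(1-q)^2$ and Guerra's interpolation [14]. Let $m$ run over the points of a fine grid with $|\overline{m^2}-q|\le\gamma$, at most $e^{CN}$ in number. With standard Gaussian vectors $z,z'$ and $n\ge1$, set

$$Y_t(m)=\tfrac{\sqrt t}2m^TJm+\beta\sqrt{1-t}\,\big(\sqrt{p_1}\,z+\sqrt{q-p_1}\,z'\big)^Tm+\sum_i[\theta_im_i+H(m_i)]$$

and $\varphi(t)=N^{-1}E\ln E_{z'}\big(\sum_me^{nY_t(m)}\big)^{1/n}$. Integration by parts yields

$$\varphi'=-\tfrac{\beta^2}4\Big[q^2-p_1^2+(n-1)\langle(R-q)^2\rangle+\langle(R-p_1)^2\rangle'\Big]+O(n\gamma).$$

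Here $R$ is the overlap of two replicas, which share $z'$ in the first average but not in the second. Also

$$\varphi(0)\le f_0(p_1)-\tfrac{\beta^2}4(1-p_1)^2+\tfrac{\beta^2}2(q-p_1)+C/n.$$

Therefore $\varphi(1)+\frac{\beta^2}4(1-q)^2\le f_0(p_1)+C/n+O(n\gamma)$, and $\varphi(1)\ge N^{-1}E\max Y_1$. We take $n$ large, then $\gamma$ small, and use concentration. Altogether, whp for all $m$,

$$\frac{m^TJm}{2N}+\overline{\theta m+H(m)}+\omega(1-m^2)\le f^*+\epsilon.\tag{15}$$

With (i), this is the upper bound in (12).

For the lower bound fix $0<q<q_1$. Then $\kappa>0$, so $\beta^2Em'^2<\beta^2Eg^2\le1$. We run Bolthausen's iteration with the nonlinearity (8):

$$m^k=m(x^k),\qquad x^{k+1}=\theta+Jm^k-\beta^2(Em')\,m^{k-1},$$

starting from $x^0=\theta+\beta\sqrt q\,z$ and $m^{-1}=0$. By state evolution [15], the joint empirical law of $\theta$ and finitely many $x^k-\theta$ converges, with second moments, to a centred Gaussian law. In this limit the $x^k-\theta$ are independent of $\theta$, and $E(x^{k+1}-\theta)(x^{l+1}-\theta)=\beta^2Em^km^l$.

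So every $x^k$ has the law of $x$. A Hermite expansion gives $E(m^{k+1}-m^k)^2\le Em'^2\,E(x^{k+1}-x^k)^2$, and successive differences tend to zero geometrically. Multiplying the iteration by $m^k$ then shows that $(m^k)^TJm^k/2N$ tends to $\beta^2qEm'=E(x-\theta)m$, as $N\to\infty$ and then $k\to\infty$. By (iii) and (11), $\liminf f_N^{\rm cl}\ge U(q)$, which proves (12). Nearly optimal magnetizations for the clustering problem thus cost a bounded number of matrix multiplications, even in the glassy phase.

To answer our question we now approach the critical point, setting

$$\beta=1+\tau,\qquad h^4=8b\,\tau^5,\qquad I_b(s)=\frac{(1-s)^3(1+3s)}{12}-b\,\frac{1-s}s.$$

The function $I_b$ is positive somewhere on $(0,1)$ exactly when $b$ is below

$$b_c=\max_{0<s<1}\frac{s(1-s)^2(1+3s)}{12}\approx0.02668,\qquad\text{attained at }s_c=\frac{3+\sqrt{57}}{24}\approx0.4396.$$

In that case its maximizer $s_b<s_c$ is the smallest positive root of $s^3(1-s)^2=b$. Our second main result concerns the *unrestricted* optimum. We write $o_\tau$ for quantities that vanish when $\tau\to0$ after $N\to\infty$.

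> *Fix $b>0$. For all sufficiently small $\tau>0$ the following hold as $N\to\infty$.*
>
> (a) *The AT condition holds strictly. Whp Eq. (1) has an admissible solution with $F\to f_{\rm RS}$ and $\overline{m^2}\to q_{\rm RS}=\tau+O(\tau^{3/2})$.*
>
> (b) *We have $f_N\to f^*$, and all optimal solutions satisfy $\|\chi\|=o(N)$.*
>
> (c) *If $b>b_c$, then $f^*=f_{\rm RS}$ and all optimal solutions satisfy $\overline{m^2}\to q_{\rm RS}$.*
>
> (d) *If $b<b_c$, then $f^*-f_{\rm RS}=\tau^4\,(I_b(s_b)+o_\tau)>0$. For each fixed $\alpha\in(0,1)$, all optimal solutions satisfy whp*
> $$\overline{m^2}=\tau\,(s_b+o_\tau),\qquad T_\alpha(\chi)\ge\tau\,(1-s_b-o_\tau),$$
> *with $o_\tau$ independent of $\alpha$.*

The transition lies at $h\approx(8b_c)^{1/4}\tau^{5/4}\approx0.680\,\tau^{5/4}$, whereas the AT line lies at the smaller scale $\tau^{3/2}$. At the transition $\overline{m^2}$ drops to $44\%$ of its correct value.

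We first determine the shape of $U$. Differentiating (9) and using (8) and (10) gives, for $q\le q_1$,

$$2U'=\kappa-\beta^2E(g-m')=\kappa\,(1-\beta^2Eg^2)+\beta^2E\Big[g^2\,\frac{\kappa(\kappa+\zeta)g-\zeta}{1+(\kappa+\zeta)g}\Big].\tag{16}$$

We always have $c\le\tau$. For if $c>0$, then $g\ge1/\beta$ somewhere, and there $1\ge g+\beta^2cg^2\ge1/\beta+c$.

Let $e=\tau+q+|\kappa|$ be small and $\Sigma=Ex^2$. From (8),

$$m=(1-\kappa-c)x-\tfrac13x^3+O(e^2|x|+e|x|^3+|x|^5),$$

so that $Em^2=\Sigma\,[1-2(\kappa+c+\Sigma)+O(e^2)]$. At $\kappa=c=0$ and $q=2\tau$ this is less than $q$, whence $q_1\le q_{\rm RS}<2\tau$. When $Em^2=q$ we obtain

$$\frac{h^2}{2q}=\kappa+c+q-\tau+O(e^2),\qquad1-\beta^2Eg^2=2(c+q-\tau)+O(e^2).\tag{17}$$

There are three cases for $q\le q_1$.

1. If $\kappa>2\tau$, then $|m|\le|x|/(1+\kappa)$ forces $q=O(\tau^{3/2})$. The fraction in (16) is at least $\kappa^2g/(1+\kappa)-\zeta$, and $E\zeta=O(\tau^3)$. So $U'>0$.

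2. If $\kappa\le2\tau$ and $c=0$, then $1-q=Eg\le1/\beta$, and (17) shows that $\kappa$ and $q-\tau$ are $O(\tau^{3/2})$. Here $\zeta=0$, so $U'=O(\tau^3)$, and $U'>0$ for $q<q_1$.

3. If $\kappa\le2\tau$ and $c>0$, then (10) and (17) give $c=\tau-q+O(\tau^2)$ and $\kappa=h^2/2q+O(\tau^2)>0$. With $q=\tau s$,
$$U'=\big(\tfrac12+O(\tau)\big)\kappa^2-qc^2+O(\tau^4)=\tau^3\Big[(1+o_\tau)\frac b{s^2}-s(1-s)^2+o_\tau\Big].$$

Only the second case allows $\kappa=0$. Hence $c_1=0$, $q_1=q_{\rm RS}$ and $U(q_1)=f_{\rm RS}$. By (17), $q_1>\tau$ and the AT condition is strict. The three cases also show that $U$ increases when $s$ is near $0$ or near $1$. Integration gives, uniformly on compact subsets of $0<s\le1$,

$$U(\tau s)-f_{\rm RS}=\tau^4\,\big(I_b(s)+o_\tau\big).\tag{18}$$

Next let $q_1<q\le\delta$, where $\delta$ is a small absolute constant. Take $c=0$ and choose $\kappa$ so that $Em^2=q$. The expansion of $Em^2$ shows that $-3q<\kappa<0$. Along this curve, by (17),

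$$\frac{d\Psi}{dq}=\frac\kappa2\Big[1-\beta^2E\frac{v^2}{1+\kappa v}\Big]=\frac\kappa2\Big[q-\tau+\frac{h^2}{2q}+O(q^2)\Big]<0.$$

The error is dominated by $h^2/2q$ when $q\le2\tau$, and by $q-\tau$ otherwise. Thus $U<f_{\rm RS}$ on $(q_1,\delta]$.

In summary, $q_{\rm RS}$ is a strict local maximum of $U$. For $b>b_c$ it is the only global maximum on $[0,\delta]$. For $b<b_c$ the global maxima lie at $q=\tau(s_b+o_\tau)$.

It remains to exclude macroscopic eigenvalues of $\chi$, to which (i) does not apply. Cap the eigenvalues at $\eta N$ and write $\chi=\chi'+uu^T$, where $u$ has $d\le1/\eta$ columns. This changes $\ln\det\chi$ by $O(1)$. We apply (i) to $\chi'$ and (13) to $\sigma_i=(m_i,u_i)$. Up to an arbitrarily small error, $F$ is then whp bounded by the supremum of

$$W=E\big[xm+\beta\,\xi_u\cdot u+H(m,|u|)\big]+\omega(1-|\sigma|^2),\qquad H(m,u)=H(m)+\tfrac12\ln\Big(1-\frac{u^2}{1-m^2}\Big).$$

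Here $\xi=(\xi_0,\xi_u)$ and $x=\theta+\beta\xi_0$, and $H(\pm1,0)=0$. Closed constraints on $Q$ may be kept on both sides. Let $q=Em^2$, $Q_u=Euu^T$, $r=\mathrm{Tr}\,Q_u$ and $p=q+r$. We claim that for small $\delta$ there are $C,\delta'>0$, independent of $d$, such that for all small $\tau$

$$W\le U(q)-C\|Q_u\|^2\quad\text{if }p\le\delta,\qquad\qquad W\le f_{\rm RS}-\delta'\quad\text{if }p\ge\delta.\tag{19}$$

To prove (19) we generalize $\phi$. For $\kappa\ge-\frac12$ and $-\frac12\le\nu\le0$ put

$$\phi_\nu(x,\Delta)=\max_{m,u}\Big[xm+\sqrt\Delta\,u+H(m,u)-\tfrac\kappa2m^2-\tfrac\nu2u^2\Big],$$

so that $\phi_0=\phi$. Given $m$, the best $u$ is $\sqrt\Delta\,a$, where $a\in[0,2]$ solves

$$g+\Delta a^2=v,\qquad g=a/(1-\nu a)\le a.$$

The function $a(v,\Delta)$ is smooth, increasing in $v$ and decreasing in $\Delta$. The terms involving $u$ add up to $\frac12\int_0^\Delta a\,d\Delta'$, and $\partial_\Delta\phi_\nu=a/2$. We need two properties.

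*Correlations between $x$ and $\xi_u$ do not help.* Since $|m|$ increases with $|x|$, the derivative $\partial_\Delta\phi_\nu$ decreases with $|x|$. By the Khatri–Šidák inequality [16], a symmetric slab and a symmetric convex set are nonnegatively correlated under a centred Gaussian law. Let $\Delta$ be an increasing function of $|\xi_u|$, and write

$$\phi_\nu(x,\Delta)=\phi_\nu(x,0)+\int_0^\infty\partial_t\phi_\nu(x,t)\,1_{\{\Delta>t\}}\,dt.$$

It follows that $E\phi_\nu(x,\Delta)$ can only grow when $x$ and $\Delta$ are made independent.

*Fluctuations of $\Delta$ are costly when $Ex^2$ is small.* Let $\Delta\le\Delta_*$, a small absolute constant. After eliminating $u$, the expression to be maximized has second derivative at most $-\frac14$ in $m$. Therefore $|m|\le4|x|$ and

$$\partial_\Delta^2\phi_\nu\le\tfrac12\partial_\Delta a+4(m\,\partial_va)^2\le-C_1+C_2x^2,$$

with absolute positive constants. So $E_x\phi_\nu$ is uniformly concave on $[0,\Delta_*]$. Beyond $\Delta_*$ its slope is at most $a(1,\Delta_*)/2$. At any $\Delta_0\le\Delta_*/2$ its slope is at least $a(1,\Delta_*/2)/2-O(Ex^2)$, which is larger. Hence $E_x\phi_\nu$ lies below its tangent at $\Delta_0$, by at least a constant times $\min(|\Delta-\Delta_0|,\Delta_*/2)^2$.

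Now let $p\le\delta$, and take $0\le c\le\delta$ with $c\nu=0$. We bound $\omega$ by the bracket in (5), and treat the variable in (4) as one more component of $u$. This gives

$$W\le E\phi_\nu\big(x,\beta^2(c+|\xi_u|^2)\big)+\tfrac\kappa2q+\tfrac\nu2(r+c)+\tfrac{\beta^2}4(1-q-r-c)^2.\tag{20}$$

Conditioning on all but the top component of $\xi_u$ shows that $|\xi_u|^2$ differs from its mean by at least $\|Q_u\|$ with probability bounded below. By the two properties, we may replace the second argument of $\phi_\nu$ by $\Delta_0=\beta^2(r+c)$ and subtract $C\|Q_u\|^2$.

We choose the parameters so that the maximizer at $\Delta_0$ satisfies

$$Em^2=q,\qquad\beta^2Ea^2=1.\tag{21}$$

To do so, set $\nu=\min(t,0)$ and $c=\max(t,0)$ with $-\frac12\le t\le\delta$. At $\kappa=-\frac12$ we have $|m|\ge\frac32|x|$ for small $x$, so $Em^2>q$. For large $\kappa$ we have $Em^2<q$. At $t=-\frac12$ the value of $Ea^2$ is near $4$. At $t=\delta>\tau$ we have $a=g<1/\beta$. The Poincaré–Miranda theorem therefore provides a solution of (21). If $q=0$, we fix $m=0$ and vary only $t$.

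By (21), $\beta^2Eu^2=\Delta_0$ and $\beta^2Eg^2\le1$. The multipliers in (20) cancel, leaving

$$W+C\|Q_u\|^2\le E[xm+H(m)]+\sqrt{\Delta_0}\,Eu+\Gamma(g),\qquad\Gamma(g)=\tfrac12E\ln\frac gv+\tfrac{\beta^2}4(Eg)^2.$$

By the Cauchy–Schwarz inequality, $\Gamma$ is concave on the convex set $\beta^2Eg^2\le1$. Let $\hat g$ and $\Lambda$ be the quantities in (6) for this $v$. The gradient of $\Gamma$ at $\hat g$ is $\Lambda/2$. Also $2\sqrt{\Delta_0}\,u\le u^2/\hat g+\Delta_0\hat g$, so $\sqrt{\Delta_0}\,Eu\le\frac12E\Lambda u^2$. Since $g+u^2=v$,

$$\sqrt{\Delta_0}\,Eu+\Gamma(g)\le\Gamma(\hat g)+\tfrac12E\Lambda(v-\hat g)=\omega(v).$$

With (11), this is the first half of (19).

For the second half write $\mathcal E=E\,\xi\cdot\sigma$ and $\mathcal S=EH(m,|u|)-\ln2$. We have $\omega\le\frac{\beta^2}4(1-p)^2$, and $f_{\rm RS}\to\ln2+\frac14$ as $\tau\to0$. Hence, uniformly in $\sigma$,

$$W-f_{\rm RS}\le B+o_\tau,\qquad B=\mathcal E+\mathcal S-\frac p2+\frac{p^2}4.$$

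We use two entropy bounds. First, $H(m)-\frac12\ln(1-m^2)$ increases with $|m|$, so $H(m,|u|)\le H(|\sigma|)$. The power series of $H$ and Jensen's inequality give

$$\mathcal S\le-p/2-p^2/12-p^3/30.\tag{22}$$

Second, for every $\mu>0$,

$$\mu\mathcal E+\mathcal S+\ln2\le E\phi(\mu\xi_0;0,\mu^2|\xi_u|^2)\le E\phi\big(0;0,\mu^2(q+|\xi_u|^2)\big)\le\ln2+\ell(\mu^2p).\tag{23}$$

In the middle step we make $\xi_0$ and $\xi_u$ independent. We then trade the variance of the field for $\Delta$ using $m'\le g$, as in (14). The last step is the concavity of $\ell$.

Put $t_0=\sqrt p\,(1-p/6)$. If $\mathcal E\le t_0\sqrt p$, then (22) gives $B\le-p^3/30$. Otherwise take $\mu=(1-p/6)/(1-t_0^2)\ge1$, for which $\ell(\mu^2p)=\mu t_0\sqrt p+\frac12\ln(1-t_0^2)$. Then (23) gives

$$B\le\frac p2+\frac{p^2}{12}+\tfrac12\ln(1-t_0^2).$$

The right hand side vanishes at $p=0$, and its derivative is $-p^2(1-p+p^2/9)/[24(1-t_0^2)]<0$ on $(0,1]$. So $B$ is negative and bounded away from zero for $p\ge\delta$, and (19) is proved.

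We can now collect the statements. Since $f_N\ge f_N^{\rm cl}$ and $\|Q_u\|\ge\|\chi\|/N-\eta$, Eqs. (12) and (19) give (b). They also force $\overline{m^2}$ towards the maximizers of $U$ on $[0,\delta]$. With (18), this gives (c) and the first two assertions of (d).

By (ii) and (15), an optimal solution has whp $T_\alpha(\chi)\ge c(v)-\alpha'$ for every fixed $\alpha'\le\alpha$. Moreover $c(v)=\bar v-\bar g\ge1-\overline{m^2}-1/\beta$. This completes (d).

For (a), maximize $F$ over a thin shell around $\overline{m^2}=q_{\rm RS}$. By (19) and the iteration above, the supremum tends to $f_{\rm RS}$, and near-maximizers stay away from the boundary of the shell. The derivative points inwards near the faces of the cube, so the supremum is attained at a solution of (1).

The failure persists down to arbitrarily small fields. Fix $b_0<b_c$. The estimates leading to (18) at $s=s_c$ are uniform in $0<b\le b_0$ as long as $c_1=0$. If instead $c_1>0$, then (14) already gives $f^*>f_{\rm RS}$. So for small $\tau$ the adaptive optimum overestimates $\ln Z$ extensively throughout $0<h^4\le8b_0\tau^5$, on both sides of the AT line.

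The spurious solution in (d) solves the adaptive TAP equations exactly, has the lowest free energy, and passes both the positivity and the clustering tests. It does leave a trace, because (d) implies that the spin glass susceptibility $N^{-1}\mathrm{Tr}\,\chi^2$ diverges. This suggests monitoring that quantity in applications. We have not determined the unrestricted optimum outside the critical window, where macroscopic eigenvalues might be favoured. It also remains open whether a condensed solution can win in a model that is matched to its data.
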